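# THE SHARP DVORETZKY–KIEFER–WOLFOWITZ INEQUALITY IN THE PLANE AND A COMPARISON PRINCIPLE FOR EMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

On the line, the distance $D_n=\sup|F_n-F|$ between an empirical distribution function and the true one has the same law for all continuous $F$. It satisfies $\Pr(\sqrt nD_n>\lambda)\le 2e^{-2\lambda^2}$ (Dvoretzky, Kiefer and Wolfowitz [7], with the best constant due to Massart [13]). Dudley [6] extended Donsker's limit theorem to $R^k$ and observed that the limit laws there vary with $F$. A bound valid for unknown $F$ must therefore be a bound for the worst case.

We find the worst case in the plane for every sample size. Each one-sided Kolmogorov–Smirnov statistic is stochastically largest when the two coordinates are continuously distributed and one is a strictly decreasing function of the other. We deduce that
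$$\Pr(\sqrt nD_n>\lambda)\le 2(1+4\lambda^2)e^{-2\lambda^2}$$
for all $n$, all $\lambda\ge0$ and all distributions on $R^2$. This is best possible up to a relative error which is exponentially small in $\lambda^2$. In $R^k$ we obtain the bound $(2+o(1))(4\lambda^2)^{k-1}e^{-2\lambda^2}/(k-1)!$ as $\lambda\to\infty$, uniformly in $n$ and $F$, and show that its constant is best possible for $k\le4$.

The comparison inequalities behind these results are in §2. The theorems are stated in §3, and their proofs are completed in §§4–6.

Exponential bounds in $R^k$ begin with Kiefer and Wolfowitz [11]. Kiefer [10] obtained the exponent $2-\varepsilon$, and Talagrand [16] obtained a power of $\lambda$ times $e^{-2\lambda^2}$, both with unspecified constants. The explicit finite-sample bound given by Naaman [14] has a factor proportional to $n$. Tail asymptotics for a fixed $F$ are studied in [2] and [4]. Gaussian approximations, including the recent ones in [5], have additive errors which exceed these tails when $\lambda$ is large.

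The closest earlier work is that of Adler and Brown [1]. They identified $\lambda^{2(k-1)}$ as the right power. They also showed, by Slepian's inequality, that the planar distribution described above is extremal for the one-sided *Gaussian limit*. That inequality is not available for a finite sample. Its place is taken here by a two-point rearrangement, a variant of the shifting operation of Erdős, Ko and Rado [9]. The ladder variables of §4 are classical (compare Dwass [8]), and the division into small cells in §6 follows Pickands [15].

## 2. Maxima of sums of exchangeable variables

Write $X\prec Y$ if $\Pr(X>a)\le\Pr(Y>a)$ for all $a$. This relation is preserved by convergence in law.

Let $\xi_i$ be exchangeable real random variables indexed by a finite set, and let $\xi(A)=\sum_{i\in A}\xi_i$. Call $\phi(u,v)$ *one-sided* if it is nondecreasing in $u$ for every $v$, or nonincreasing in $u$ for every $v$. For such a $\phi$ and a family $\mathcal A$ of sets of indices, put
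$$T(\mathcal A)=\max_{A\in\mathcal A}\phi(\xi(A),|A|).$$
For indices $b\ne c$, let $\sigma_{bc}A$ be $A$ with $c$ replaced by $b$ if $c\in A$ and $b\notin A$. Otherwise let $\sigma_{bc}A=A$.

LEMMA 1. *$T(\sigma_{bc}\mathcal A)\prec T(\mathcal A)$.*

*Proof.* Condition on all the other variables and on the unordered pair $\{u,v\}$ of values of $\xi_b,\xi_c$. The two assignments are equally likely.

Consider the event $T(\mathcal A)\le a$. Sets containing both or neither of $b,c$ impose a condition which is the same for both assignments and both families, so we may suppose it holds. Sets containing just $b$ impose a condition $\xi_b\in I$, and those containing just $c$ a condition $\xi_c\in J$. Since $\phi$ is one-sided, one of $I,J$ includes the other. For $\sigma_{bc}\mathcal A$ the condition is $\xi_b\in I\cap J$. It remains to note that
$$1_I(u)1_J(v)+1_I(v)1_J(u)\le1_{I\cap J}(u)+1_{I\cap J}(v).\qquad\text{Q.E.D.}$$

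PROPOSITION 1. *Given two linear orders on the indices, let $\mathcal A$ consist of the sets $P\cap Q$, where $P$ is an initial segment for the first order and $Q$ for the second. Then $T(\mathcal A)$ is stochastically largest when the orders are opposite.*

*Proof.* If they are not opposite, some $b$ immediately precedes some $c$ in the first order and also precedes it in the second. Interchange $b$ and $c$ in the first order, obtaining a family $\mathcal A'$. We claim that $\mathcal A\subset\sigma_{bc}\mathcal A'$.

No member of $\mathcal A$ contains $c$ without $b$, so each is fixed by $\sigma_{bc}$. Thus we need only consider members not in $\mathcal A'$. For these, $P=P_0\cup\{b\}$, where $P_0$ is the set of predecessors of $b$. Also $c\in Q$, since otherwise $P\cap Q=(P\cup\{c\})\cap Q\in\mathcal A'$. Hence $b\in Q$ and
$$P\cap Q=\sigma_{bc}\big((P_0\cup\{c\})\cap Q\big).$$
By Lemma 1, $T(\mathcal A)\prec T(\mathcal A')$. Each interchange adds one pair on which the orders disagree, so finitely many make them opposite. Q.E.D.

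PROPOSITION 2. *Suppose the $\xi_i$ are independent and identically distributed. Take $k$ lists, which may overlap, each of at most $m$ distinct indices. If $A_j$ ranges over the initial segments of the $j$th list, then*
$$\max\xi(A_1\cup\dots\cup A_k)\prec M_1+\dots+M_k,$$
*where the $M_j$ are the maxima, over times $0,\dots,m$, of independent random walks with steps distributed as the $\xi_i$.*

*Proof.* Adjoin $k$ disjoint lists of $m$ new indices, with new independent variables. The right side is the maximum over unions of initial segments of the new lists.

For $j=1,\dots,k$ in turn, and for each $c$ in the $j$th new list in turn, apply the maps $\sigma_{bc}$ with $b$ running in order through the $j$th old list. Their effect is to replace $c$, if present, by the first member of that list not yet in the set, if there is one. The union of new segments of lengths $|A_j\setminus\bigcup_{i<j}A_i|$ is thus carried to $\bigcup A_j$. Now apply Lemma 1. Q.E.D.

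## 3. Empirical distribution functions on Euclidean spaces

Let $\mu$ be a Borel probability measure on $R^k$ with distribution function $F$. Let $F_n$ be the empirical distribution function of $n$ independent observations from $\mu$, and put
$$D_n^+=\sup(F_n-F),\qquad D_n^-=\sup(F-F_n),\qquad D_n=\max(D_n^+,D_n^-).$$
Let $\mu_*$ be the law of $(U,1-U)$, where $U$ is uniform on $[0,1]$.

THEOREM 1. *Let $\phi$ be continuous and one-sided on $[0,1]^2$. For every $n$, the statistic*
$$\sup_{t\in R^2}\phi(F_n(t),F(t))$$
*is stochastically largest, among all probability measures $\mu$ on $R^2$, for $\mu=\mu_*$. In particular this holds for $D_n^+$ and for $D_n^-$.*

THEOREM 2. *For every probability measure on $R^2$, every $n$ and every $\lambda\ge0$,*
$$\Pr(\sqrt nD_n>\lambda)\le2(1+4\lambda^2)e^{-2\lambda^2}.\tag{1}$$
*For $\mu_0=0.9\mu_*+0.1\delta_{(0,0)}$ there is a $c>0$ such that, for all large $\lambda$,*
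$$\liminf_{n\to\infty}\Pr(\sqrt nD_n>\lambda)\ge2(1+4\lambda^2)e^{-2\lambda^2}-e^{-(2+c)\lambda^2}.\tag{2}$$

THEOREM 3. *Let $Q_k(\lambda)$ be the supremum of $\Pr(\sqrt nD_n>\lambda)$ over all $n$ and all probability measures on $R^k$. For each $k$,*
$$\limsup_{\lambda\to\infty}\frac{Q_k(\lambda)}{\lambda^{2(k-1)}e^{-2\lambda^2}}\le\frac{2\cdot4^{k-1}}{(k-1)!}.$$
*For $k\le4$ the limit exists and equals the right side.*

In proving upper bounds we may assume that the marginals are uniform on $[0,1]$. Indeed, any random vector is obtained in law from one with uniform marginals by applying quantile functions to the coordinates, and this can only reduce the range of $(F_n(t),F(t))$.

For lower bounds we use the centered Gaussian process $W$ with
$$EW(A)W(B)=\mu(A\cap B)-\mu(A)\mu(B).$$
By [6], or just the finite-dimensional central limit theorem, $\liminf_n\Pr(\sqrt nD_n>\lambda)\ge\Pr(\sup|W|>\lambda)$. The supremum is over lower orthants, or equivalently over their complements.

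*Proof of Theorem 1.* Let $Y_1,\dots,Y_m$ be independent with law $\mu$. Almost surely their coordinates define two linear orders on $\{1,\dots,m\}$. Draw $n$ indices uniformly with replacement, and let $\xi_i$ be the number of times $i$ is drawn. With $\mathcal A$ as in Proposition 1, put
$$T_m=\max_{A\in\mathcal A}\phi(\xi(A)/n,|A|/m).$$
That proposition, applied conditionally on the $Y_i$, shows that $T_m$ is stochastically largest for $\mu_*$.

Let $m\to\infty$. With probability tending to 1 the drawn indices are distinct, and given this the drawn points are a sample from $\mu$. The empirical distribution function of the $Y_i$ tends uniformly to $F$. So $T_m$ converges in law to the statistic in the theorem. Q.E.D.

## 4. Exploring an interval from both ends

Here $\mu=\mu_*$, so orthants correspond to intervals. After scaling we have $n$ independent uniform points in $[0,n]$, with counting measure $N$. Put
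$$X(s)=N[0,s]-s,\qquad X'(t)=N[n-t,n]-t.$$
Then almost surely
$$nD_n^\pm=\sup\{\mp(X(s)+X'(t)):s,t\ge0,\ s+t<n\}.$$

We use the Markov property of [6, Proposition 3] at stopping times: given $X$ up to a stopping time $\tau$, the remaining points are independent and uniform in $(\tau,n]$. Hence *reversing the interval $(\tau,n]$ does not change the law of the sample*.

A *ladder epoch* is a time at which $X$ exceeds all its earlier values, and its *height* is the increase in the maximum. Let $K$ be the number of ladder epochs. Write $(m)_i=m(m-1)\cdots(m-i+1)$ and $g(i)=(n)_i/n^i$.

LEMMA 2. *$\Pr(K\ge i)=g(i)$. Given $K$, the heights are independent and uniform on $(0,1)$.*

*Proof.* We show that, for $m\le\ell$ uniform points in $[0,\ell]$, the first $i$ heights have the defective density $(m)_i/\ell^i$ on $(0,1)^i$. Use induction on $i$. We may suppose $1\le i\le m$.

If the first height is $h$ and $j$ points precede the first epoch, that epoch is $t=j+1-h$. There remain $m'=m-1-j$ points in an interval of length $\ell'=\ell-t\ge m'$. So the next $i-1$ heights have density $(m')_{i-1}/(\ell')^{i-1}$.

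The numerator counts ordered choices of $i-1$ points beyond $t$. Choosing these and the point at $t$ first, we find that the joint density is $(m)_i\ell^{-i}\sum_j\pi_j$. Here $\pi_j$ is the probability that the path $X$ made from the other $m-i$ points is nonpositive on $[0,t]$ and equals $h-1$ at $t$.

On reversing $[0,t]$, $\pi_j$ becomes the probability that $-X$ first reaches $1-h$ at time $j+1-h$. This path has no upward jumps and ends at $\ell-m+i\ge1$. Thus $\sum\pi_j=1$. Q.E.D.

Let $S_i$ be the partial sums of independent uniform variables on $(0,1)$, independent of $K$, and let $p_i$ be the density of $S_i$. Put $f(x)=\Pr(S_K>x)$. By the lemma and time reversal, $f$ is the tail of both $\sup X$ and $\sup(-X)$. Note that $\Pr(K=i)=ig(i)/n$.

PROPOSITION 3. *For any probability measure on $R^2$ and any $x>1$,*
$$\Pr(nD_n^+>x)+\Pr(nD_n^->x)\le2f(x)+H(x),\qquad H(x)=\sum_{i=1}^n\frac{i^2}ng(i)p_i(x).$$

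*Proof.* By Theorem 1 we may take $\mu=\mu_*$. Let $T_y$ and $T'_y$ be the first times at which $-X$ and $-X'$ reach $y$, infinite if there is none. Reversal after $T_y$ gives
$$\Pr(T_y+T'_z\le n)=f(y+z).$$
Let $h=x/m$ and $E_i=\{T_{ih}+T'_{x-ih}\le n\}$ for $0\le i\le m$. If $nD_n^+>x$, then for all large $m$ some $E_i$ occurs. Each $E_i$ has probability $f(x)$, and $E_i\cap E_{i+1}$ includes the event $T_{(i+1)h}+T'_{x-ih}\le n$. Hence
$$\Pr\Big(\bigcup E_i\Big)\le\Pr(E_m)+\sum_{i<m}\Pr(E_i\setminus E_{i+1})\le f(x)+m\big(f(x)-f(x+h)\big).$$
Letting $m\to\infty$,
$$\Pr(nD_n^+>x)\le f(x)+\sum_i\frac in\,g(i)\,xp_i(x).\tag{3}$$

For $D_n^-$, let $\tau_0=0$ and let $\tau_i$ be the ladder epochs. Let $E_\infty=\{\sup X>x\}$. Now let $E_i$ be the event that $K\ge i$, $X(\tau_i)\le x$, and $X(\tau_i)+X'(t)>x$ for some $t<n-\tau_i$. These events cover $\{nD_n^->x\}$.

On $E_i$ let $t^*$ be the first such $t$. If $X$ has a ladder epoch in $(\tau_i,n-t^*)$, then $E_{i+1}$ or $E_\infty$ occurs. Reverse after $\tau_i$, and reverse again after the first passage of the new path above $x$. With $\nu=\min\{i:S_i>x\}$, this gives
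$$\Pr\big(E_i\setminus(E_{i+1}\cup E_\infty)\big)\le\Pr(K=\nu>i).$$
Summing over $i\ge0$,
$$\Pr(nD_n^->x)\le f(x)+\sum_i\frac{i^2}n\,g(i)\Pr(\nu=i).\tag{4}$$

The terms with $i=1$ in (3) and (4) vanish. For $i\ge2$,
$$xp_i(x)=i\int_0^1v\,p_{i-1}(x-v)\,dv,\qquad\Pr(\nu=i)=\int_0^1(1-v)\,p_{i-1}(x-v)\,dv,$$
the first identity by symmetry of the summands. Adding (3) and (4) gives the result. Q.E.D.

## 5. Proof of Theorem 2

Put $x=\lambda\sqrt n$ and $d=x/n$. The right side of (1) exceeds 1 for $\lambda^2\le1.2$, and the left side vanishes for $d\ge1$. So assume $\lambda^2\ge1.2$ and $d<1$. Then $x>1$ and $n\ge2$.

Massart's one-sided inequality [13] states that $f(x)\le e^{-2\lambda^2}$ whenever $e^{-2\lambda^2}\le\frac12$. Thus (1) will follow from Proposition 3 once we prove
$$H(x)\le8\lambda^2e^{-2\lambda^2}.\tag{5}$$

Let $\Lambda(y)=\coth y-1/y=\sum_{j\ge1}2y/(y^2+\pi^2j^2)$. For $y>0$ the series gives $\Lambda'(y)\le\frac13$ and
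$$\frac y3-\frac{y^3}{45}\le\Lambda(y)\le\frac y3-\frac{y^3}{45}+\frac{2y^5}{945}.\tag{6}$$
Define
$$\rho_y=\frac{2y}{e^{2y}-1}=1-y+y\Lambda(y)=\exp\Big(-y-\int_0^y\Lambda\Big),\qquad u_y(x)=e^{2yx}\sum_{i\ge1}\rho_y^ip_i(x).$$
Then $u_y$ is the renewal density for the probability density $w(v)=\rho_ye^{2yv}$ on $[0,1]$, whose mean is $a=(1+\Lambda(y))/2$.

LEMMA 3. *For $y>0$ and $x>1$,*
$$\log(u_y(x)/2)\le\Psi(y)=0.0252-0.218y+0.1y^3.$$
*If also $y\le0.2$ and $xy\ge1.4$, then $u_y(x)\le2$.*

*Proof.* Drop the subscript $y$. For $x>1$ we have $u(x)=\int_0^1u(x-v)w(v)\,dv$, so it suffices to prove the first bound on $(1,2]$. There $p_i(x)=(x^{i-1}-i(x-1)^{i-1})/(i-1)!$. With $s=\rho e^{2y}=\rho+2y$, summation gives
$$u(1+t)=se^{st}(e^\rho-1-\rho t).$$
Maximizing this expression over all real $t$,
$$\log u\le(\log\rho+s-1)+s\rho\,\frac{e^\rho-1-\rho}{\rho^2}.$$
The first term is $\int_0^yv\Lambda'(v)\,dv\le y^2/6$. Also $s\rho=(y/\sinh y)^2\le1/(1+y^2/3)$. With $\alpha=e-\frac52$, the fraction is at most $\frac12+\alpha\rho\le\frac12+\alpha(1-y+y^2/3)$. Hence
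$$\log u\le e-2-\alpha y+y^3\,\frac{\alpha+y/6}{3+y^2}\le\log2+\Psi(y).$$

For the second bound let $\bar w(v)=\int_v^1w$. Decomposing by the last renewal before $x$ gives $\int_0^1u(x-v)\bar w(v)\,dv=1$. Therefore
$$u(x)-1/a=\int_0^1\big(u(x-v)-1/a\big)\big(w(v)-\rho\bar w(v)\big)\,dv.$$
The last factor is nonnegative and has integral $1-\rho a\le0.6$. By the first bound, $u-1/a\le0.2$ on $(1,\infty)$. Iterating, and using $x\ge7$ and (6),
$$u(x)-1/a\le0.2(0.6)^{x-2}\le0.84/x\le0.6y\le2-1/a.\qquad\text{Q.E.D.}$$

*Proof of (5) for $n\le5$.* Use $p_i(x)=p_i(i-x)\le(i-x)_+^{i-1}/(i-1)!$. The ratio of this bound to $x^2e^{-2x^2/n}$ is nonincreasing for $x>1$, because for $x<i\le n$,
$$\frac{i-1}{i-x}+\frac2x\ge\frac{n-1}{n-x}+\frac2x=\frac{1-2/n}{1-d}+\frac2n\Big(\frac1{2(1-d)}+\frac1d\Big)\ge4d.$$
The last step uses $1/(1-d)\ge\max(4d,\,9d-3)$ and $1/d\ge2-d$.

So we need only check $\lambda^2=1.2$. The resulting bounds on $H$ for $n=2,3,4,5$ are less than $0.46$, $0.50$, $0.65$, $0.86$, while $9.6e^{-2.4}>0.87$.

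*Proof of (5) for $n\ge6$.* Let $z=2d$ and $y=z-1/x$. Then $7d/6\le y\le2d$ and $xy=2\lambda^2-1\ge1.4$. Put $r=\rho_z$ and $c=\log(\rho_y/r)$. By (6),
$$c=\int_y^z(1+\Lambda)\ge\frac{1+q}x,\qquad q=\frac{19d}{36}\Big(1-\frac{4d^2}{15}\Big).$$
Since $r^{-i}e^{-ci}\rho_y^i=1$ and $i^2e^{-ci}\le4/(ec)^2$,
$$H(x)\le4\lambda^2(1+q)^{-2}e^{-4\lambda^2}u_y(x)\max_ig(i)r^{-i}.\tag{7}$$

Now $g(i)r^{-i}$ is $n!(nr)^{-n}e^{nr}$ times the probability that a Poisson variable of mean $nr$ equals $n-i$. The largest Poisson probability is at $j=\lfloor nr\rfloor$. We use the standard Stirling bounds
$$n!\le\sqrt{2\pi n}\,n^ne^{-n+1/(12n)},\qquad j!\ge\sqrt{2\pi}\,b^be^{-b-1/(24b)}\quad(b=j+\tfrac12),$$
and $(nr)^be^{-nr}\le b^be^{-b}$. They give
$$g(i)r^{-i}\le r^{-1/2}e^{n(r-1-\log r)+\delta},\qquad\delta=\frac1{12n}+\frac1{24j+12}.$$
The bounds on $\Lambda$ yield
$$r-1-\log r\le\frac{z^2}2-\frac{z^4}{36}+\frac{z^6}{405},\qquad-\tfrac12\log r\le d+\frac{d^2}3.$$
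Also $-2\log(1+q)\le-2q+q^2$. Substituting in (7), we see that it is enough to prove $\log(u_y(x)/2)+\Delta\le0$, where
$$\Delta=-\frac d{18}+0.612d^2+0.282d^3-\frac49nd^4\Big(1-\frac{16d^2}{45}\Big)+\delta.$$
Whenever we use the convex function $\Psi$, it suffices to check $y=7d/6$ and $y=2d$.

Suppose $d\le0.45$. Then $r>0.356$, so $j\ge2$ and $24j+12\ge20nr$. Since $nd^2\ge1.2$, we get $\delta\le0.187d^2$ and
$$\Delta\le-d/18+0.44d^2.$$
For $d\le0.1$ this is negative, and $u_y(x)\le2$ by Lemma 3. For $0.1\le d\le0.45$, add $\Psi(7d/6)$ or $\Psi(2d)$ to this bound. Both sums are convex in $d$. Both are below $-0.001$ at $d=0.1$ and below $-0.01$ at $d=0.45$, so they are negative throughout.

Suppose $d\ge0.45$. Since $n\ge6$, we have $\Delta\le P(d)+\delta$, where
$$P(d)=-d/18+0.612d^2+0.282d^3-\tfrac83d^4+0.95d^6.$$
On $[0.45,1]$ the derivatives of $P(d)+\Psi(7d/6)$ and $P(d)+\Psi(2d)$ are at most
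$$(1.224d-0.49)+(3.246d^2+5.7d^5)-\tfrac{32}3d^3\le\big(1.2+9-\tfrac{32}3\big)d^3<0.$$
Both functions are below $-0.05$ at $d=0.45$ and below $-0.17$ at $d=0.7$. For $d\le0.7$ we have $r>0.18$, hence $j\ge1$ and $\delta\le1/24$. In all cases $\delta<0.1$. This proves (5), and with it (1).

*Proof of (2).* Let $\beta$ be a Brownian bridge on $[0,1]$, and put
$$W_b(s,t)=\beta(s)+\beta(b)-\beta(b-t),\qquad s,t\ge0,\quad s+t\le b.$$
On complements of orthants, the process $W$ is $W_1$ for $\mu_*$ and $W_{0.9}$ for $\mu_0$. We first show that for $\lambda\ge1$,
$$\Pr(\sup W_1>\lambda)\ge(1+4\lambda^2)e^{-2\lambda^2}-O(\lambda^4e^{-8\lambda^2}).\tag{8}$$

Let $h=\lambda/m$. For $0\le i<m$ let $A_i$ be the event that $\beta$, after first reaching $ih$, reaches $ih-\lambda$ before $(i+1)h$. Let $A_m$ be the event that it reaches $\lambda$. Each of these implies $\sup W_1\ge\lambda$.

For Brownian motion, take Laplace transforms in time at the argument $\kappa^2/2$. Passage over a distance $a$ has transform $e^{-\kappa a}$. A descent of $\lambda$ before an ascent of $h$ has transform
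$$\frac{\sinh\kappa h}{\sinh\kappa(\lambda+h)}=e^{-\kappa\lambda}(1-e^{-2\kappa h})\sum_{l\ge0}e^{-2l\kappa(\lambda+h)}.$$
Multiply the transforms of the successive passages, invert, and condition on ending at 0 at time 1. A term of total distance $2a$, including the final return to 0, then contributes $\psi(a)=e^{-2a^2}$. With $\nabla\psi(a)=\psi(a)-\psi(a+h)$ we obtain $\Pr(A_m)=\psi(\lambda)$ and, for distinct $i,j<m$,
$$\Pr(A_i)=\sum_l\nabla\psi(\lambda+l(\lambda+h)),\qquad\Pr(A_i\cap A_m)=\sum_l\nabla\psi(2\lambda+l(\lambda+h)),$$
$$\Pr(A_i\cap A_j)=\sum_l(l+1)\nabla^2\psi(2\lambda+l(\lambda+h)).$$
Apply Bonferroni's inequality and let $m\to\infty$. Doing this at levels decreasing to $\lambda$ gives (8).

We next use Borell's inequality [3]. If a continuous centered Gaussian field on a compact set has variances at most $v$, its supremum $M$ satisfies
$$\Pr(M>\lambda)\le\exp\big(-(\lambda-EM)^2/(2v)\big),\qquad\lambda\ge EM.\tag{9}$$
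For $v<\frac14$ this is $O(e^{-(2+c)\lambda^2})$ with $c>0$, and we may disregard such terms.

In particular we may restrict $(s,t)$ to the band $|s+t-\frac12|\le0.04$. Divide it at $s=0.18$ and $s=0.36$ into three consecutive closed pieces. Let $E_i$ be the event that $W_b$ exceeds $\lambda$ on the $i$th piece. Then
$$\Pr(E_1\cup E_2\cup E_3)=\Pr(E_1\cup E_2)+\Pr(E_2\cup E_3)-\Pr(E_2)-\Pr((E_1\cap E_3)\setminus E_2).$$
On two adjacent pieces $\max s+\max t\le0.9$, so the covariance is the same for $b=0.9$ as for $b=1$. Hence so are the first three terms.

For the fourth term, apply (9) to the average of the values of $W_b$ at a point of the first piece and a point of the third. The two corresponding sets differ, so by compactness the maximal variance is below $\frac14$. Thus the main term of (8) is also a lower bound for $W_{0.9}$, and by symmetry for $-W_{0.9}$, up to terms we disregard.

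Finally, $(W(A)-W(B))/2$ has variance $\frac14$ only if $A$ and $B$ are complementary up to null sets. For $b=0.9$ all our sets miss the atom. So (9) also disposes of the event that both signs exceed $\lambda$, and (2) follows. Q.E.D.

## 6. Proof of Theorem 3

By a *union* we shall mean a set $A_1\cup\dots\cup A_k$ with $A_j=\{v:v_j>a_j\}$, that is, the complement of an orthant. Fix one of the signs $\pm$.

LEMMA 4. *Let $\sigma$ be a finite measure on $R^k$ with continuous marginals, and let $N$ be a Poisson process with mean measure $c\sigma$. The supremum of $\pm(N-\sigma)$ over unions with all $\sigma(A_j)\le T$ is stochastically at most $M_1+\dots+M_k$. Here the $M_j$ are independent copies of*
$$M=\sup_{s\le T}\pm(\Pi(cs)-s),$$
*and $\Pi$ is a standard Poisson process.*

*Proof.* Let $|\sigma|>0$ be the total mass, and draw $m$ independent points from $\sigma/|\sigma|$. Attach to them independent variables $\pm(N_i-|\sigma|/m)$, where $N_i$ is Poisson with mean $c|\sigma|/m$. For each $j$, list the points of the largest admissible $A_j$ in decreasing order of their $j$th coordinates. The lists have lengths at most $(T+o(1))m/|\sigma|$. Apply Proposition 2 and let $m\to\infty$, as in the proof of Theorem 1. Q.E.D.

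Consider $m$ independent identically distributed points and a set of probability $p$. The law of the points falling in that set has density at most $1+o(1)$ with respect to the Poisson process of the same mean, as $m\to\infty$ and $p\to0$. Indeed, at a configuration of $j$ points the density is
$$\Pr(\Pi(m(1-p))=m-j)/\Pr(\Pi(m)=m),$$
and Stirling's formula applies. This lets us use Lemma 4 for samples of fixed size.

We also need the relative entropy $I(q,h)$ of the Bernoulli law with mean $q+h$ to that with mean $q$. Taylor's formula and $1/(p(1-p))\ge4+16(p-\frac12)^2$ give
$$I(q,h)=h^2\int_0^1\frac{(1-v)\,dv}{(q+vh)(1-q-vh)}\ge2h^2+8h^2\big(q+\tfrac h3-\tfrac12\big)^2+\tfrac49h^4.\tag{10}$$

*The upper bound.* Keep the notation $x=\lambda\sqrt n$ and $d=x/n$, and assume $d<1$. Let $N$ count the sample and put $Z=\pm(N-n\mu)$. All estimates are uniform in $n$ and $\mu$ as $\lambda\to\infty$. Call a term *negligible* if it is $O(\exp(-2\lambda^2-\lambda^a))$ for some fixed $a>0$.

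Suppose $n\le\lambda^{3.9}$. Bracket the orthants by those of a grid of mesh $1/(kn)$. Chernoff's inequality and (10) then give
$$\Pr(\sup Z>x)\le(kn+1)^k\exp\big(6-2\lambda^2-4\lambda^4/(9n)\big),$$
which is negligible. So assume $n>\lambda^{3.9}$, whence $d<\lambda^{-0.95}$. Put $\varepsilon=\lambda^{-7/4}$ and $T=n\varepsilon$.

Given nonnegative integers $l_1,\dots,l_k$, let $V_0=\emptyset$ and $V_j=V_{j-1}\cup\{v_j>t_j\}$, where $t_j\in[0,1]$ is the largest value which adds mass exactly $\varepsilon l_j$. When this is possible for every $j$, call $V=V_k$ a *core*. At most $\binom{l+k-1}{k-1}$ cores have mass $\varepsilon l$.

The *cell* of $V$ consists of the sets $V\cup A_1\cup\dots\cup A_k$ with all $\mu(A_j\setminus V)\le\varepsilon$. Every union belongs to a cell: choose successively $l_j=\lfloor\mu(A_j\setminus V_{j-1})/\varepsilon\rfloor$.

Fix a core $V$ of mass $q$, and let $J$ be the supremum of $Z(U)-Z(V)$ over its cell. Let $z=C\lambda\sqrt T$, so that $z=o(T)$. If $C=C(k)$ is large, Lemma 4 with $c=1$ and the exponential martingale inequality give $\Pr(J>z)=O(e^{-3\lambda^2})$. Since $z/x=C\lambda^{-7/8}$, (10) shows that $\Pr(Z(V)>x-z)$ is negligible if $|q-\frac12|>\lambda^{-2/5}$. There are only $O(\varepsilon^{-k})$ cores, so we may assume $|q-\frac12|\le\lambda^{-2/5}$.

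Given $Z(V)=y\in[x-z,x]$, the points outside $V$ are independent. Their mean measure is $1\mp y/(n(1-q))$ times the restriction of $n\mu$. Apply Lemma 4 again. The bound is largest at $y=x-z$, so fix $c=1\mp(x-z)/(n(1-q))$. Up to a negligible term,
$$\Pr(Z(V)+J>x)\le(1+o(1))\Pr(Z(V)+M_1+\dots+M_k>x),\tag{11}$$
where the variables on the right are independent.

Let $y_1$ be the least possible value of $Z(V)$ which is at least $x$. Put $p=\Pr(Z(V)=y_1)$ and define $\theta$ by $\Pr(Z(V)=y_1+1)=pe^{-\theta}$. The binomial formula, Stirling's formula and (10) give $\theta=4d(1+O(\lambda^{-2/5}))$ and
$$p\le(1+o(1))(\pi n/2)^{-1/2}\exp\big(-2\lambda^2-8\lambda^2(q\pm\tfrac d3-\tfrac12)^2\big).$$
By log-concavity, $\Pr(Z(V)=y)\le pe^{-\theta(y-y_1)}$ for all $y$. So (11) is at most $(1+o(1))\,p\,\theta^{-1}(Ee^{\theta M})^k$.

The process defining $M$ has cumulant function $\chi(\theta)=c(e^{\pm\theta}-1)\mp\theta$. Here
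$$T\chi(\theta)=O(\lambda^2\varepsilon\lambda^{-2/5})=o(1),\qquad\chi'(\theta)=(2+o(1))d.$$
Let $\Pr^\theta$ be its exponentially tilted law. Stopping at the first passage over $v$ gives $e^{\theta v}\Pr(M>v)\le(1+o(1))\Pr^\theta(M>v)$. Integrating and using Doob's inequality,
$$Ee^{\theta M}\le1+(1+o(1))\,\theta\,\big(2dT+O(\sqrt T)\big)=(8+o(1))\lambda^2\varepsilon.$$
Thus the cell contributes at most
$$(1+o(1))\frac{(8\lambda^2\varepsilon)^k}{2\lambda\sqrt{2\pi}}\exp\big(-2\lambda^2-8\lambda^2(q\pm\tfrac d3-\tfrac12)^2\big).\tag{12}$$

Each relevant mass $q$ belongs to at most $(1+o(1))(2\varepsilon)^{1-k}/(k-1)!$ cores. The sum of $\exp(-8\lambda^2(q\pm\frac d3-\frac12)^2)$ over multiples $q$ of $\varepsilon$ is $(1+o(1))\sqrt{\pi/8}/(\lambda\varepsilon)$. Hence each sign contributes at most
$$(1+o(1))\frac{(4\lambda^2)^{k-1}}{(k-1)!}e^{-2\lambda^2}.$$

*The lower bound.* For $k=1$ this is Kolmogorov's limit law, and for $k=2$ it follows from (2). Let $k=3$ or $4$. Join $k$ segments of length $1/k$ at a common endpoint, and choose a point uniformly on this star. Let $\mu$ be the law of the vector of negatives of its distances, along the star, to the $k$ tips.

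A union now consists of $k$ balls centered at the tips. Denote it by $U(s)$ if their masses are $s_1,\dots,s_k$, and put $q=\sum s_j$. Fix a small $\eta>0$ and consider the region
$$s_j\ge\eta\quad(j=1,\dots,k),\qquad|q-\tfrac12|\le\eta/2.$$
There $s_i+s_j<2/k$ for $i\ne j$, so the closed balls are disjoint. Thus $U(s)$ has mass $q$ and determines $s$. For nearby points, $\mu(U(s)\triangle U(s'))=\sum|s_j-s_j'|$.

Take the cubes $s+[0,\varepsilon]^k$ in this region for which all $s_j$ are multiples of $(1+\eta)\varepsilon$ and $|q-\frac12|\le1/(\eta\lambda)$. On such a cube,
$$W(U(s+h))=W(U(s))+\sum_jw_j(h_j),$$
where $w_j$ is the increment of $W$ as the $j$th ball grows.

Put $R_j=2\max w_j-w_j(\varepsilon)$, and restrict to the event that all $R_j\le4\lambda\varepsilon$. On this event the joint law of the $w_j$ has density $1+o(1)$ with respect to independent Brownian motions. Given these paths, $W(U(s))$ is normal, with mean and variance
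$$-\frac q{1-k\varepsilon}\sum w_j(\varepsilon),\qquad q-\frac{q^2}{1-k\varepsilon}.$$
Expanding the normal tail, the conditional probability that $W$ exceeds $\lambda$ on the cube is
$$\frac{1+o(1)}{2\lambda\sqrt{2\pi}}\exp\Big(-2\lambda^2-8\lambda^2(q-\tfrac12)^2-2k\lambda^2\varepsilon+2\lambda\sum R_j\Big).$$
For Brownian motion, $R_j$ has density $\sqrt{2/\pi}\,\varepsilon^{-3/2}r^2e^{-r^2/(2\varepsilon)}$ on $r>0$, by the reflection principle. Consequently
$$E(e^{2\lambda R_j};\,R_j\le4\lambda\varepsilon)=(8+o(1))\lambda^2\varepsilon\,e^{2\lambda^2\varepsilon}.$$
So (12), with $d=0$, is a lower bound for each cube and each sign.

It remains to estimate the pairwise intersections. If $s,s'$ are in different cubes, then $(W(U(s))+W(U(s')))/2$ has variance at most $\frac14-c_\eta\varepsilon$ for some $c_\eta>0$. The variance of $(W(U(s))-W(U(s')))/2$ is bounded away from $\frac14$ for all $s,s'$ in the region, since both sets include neighborhoods of the tips.

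Cover the parameter sets of these fields by cubes of side $\lambda^{-2}$. On each the expected supremum is $O(1/\lambda)$, since increments have variance at most a constant times the distance. By (9) and a union bound, the sum of all pairwise intersection probabilities is negligible. Apply Bonferroni's inequality, sum (12) as before, and let $\lambda\to\infty$ and then $\eta\to0$. Q.E.D.

*Note.* Theorem 1 does not extend to the two-sided statistic. Under $\mu_*$, $D_n$ is Kuiper's statistic [12], whose limiting tail is $(8\lambda^2-2)e^{-2\lambda^2}+O(\lambda^2e^{-8\lambda^2})$. For large $\lambda$ this is smaller than the right side of (2).

The star used above fails for $k\ge5$, since balls of total mass $\frac12$ can then overlap. The best constant in Theorem 3 is not determined here for those dimensions.
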